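\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Nearly query-optimal dequantization of Hadamard-test algorithms\\ for kernel anomaly detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel methods for anomaly detection use the data only through inner products. Amplitude estimation finds one inner product to error $\varepsilon$ with $O(1/\varepsilon)$ Hadamard tests, whereas classical sampling takes $O(1/\varepsilon^2)$ samples. In this paper, we determine how much of this advantage remains when many inner products are involved. Given sample-and-query access to $M$ unit vectors, we estimate every entry of their Gram matrix with $\tO(M^2/\varepsilon+M/\varepsilon^2)$ classical accesses instead of $\tO(M^2/\varepsilon^2)$. In high dimension this is optimal up to logarithmic factors. For $\varepsilon\ge1/M$, it matches the cost per entry of amplitude estimation up to such factors. The idea of our algorithm also applies to every quantum algorithm that accesses the data only through black-box Hadamard tests on pairs of points, in superposition and with inverses. If such an algorithm solves a task with $T$ tests, then $\tO(MT^2)$ classical accesses suffice. If the task does not depend on the order of the training points, then $\tO(T^4)$ suffice, and the exponent $4$ is optimal. These bounds count accesses to the data, and the simulation need not be time efficient.
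\end{abstract}

\maketitle

\section{Introduction}

Anomaly detection asks whether a new data point is consistent with $M$ normal training points. Many methods for it are kernel methods, which depend on the data only through their Gram matrix. An example is anomaly detection by kernel principal component analysis (the ADKPCA algorithm) \cite{Hoffmann}. When the dimension $d$ is large, obtaining the inner products is a major part of the cost.

A quantum computer can estimate an inner product by applying amplitude estimation \cite{BHMT} to a Hadamard test. The cost is $O(1/\varepsilon)$ for error $\varepsilon$, and the pair of vectors can be chosen in superposition. The usual classical counterpart of the state preparation in this test is sample-and-query access \cite{Tang,Chia}. With it, one inner product costs $O(1/\varepsilon^2)$. Replacing a quantum algorithm by a classical one in this model is called dequantization.

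Several quantum algorithms for anomaly detection have been proposed \cite{Liu,Liang,Guo}. Liu and Rebentrost based their ADKPCA algorithm on swap tests \cite{Liu}. Guo et al.\ estimated $M$ inner products in superposition and reported an exponential speedup in $M$ over the algorithm that reads all the data \cite{Guo}. This raises the question of how large a speedup the technique can give over the best classical algorithm.

Known results do not answer it. To our knowledge, the best classical bound for estimating every entry of the Gram matrix was $\tO(M^2/\varepsilon^2)$. Approximate matrix multiplication costs $O(M/\varepsilon^2)$, but it controls only the error averaged uniformly over the entries \cite{DKM}. Other sampling methods need a pass over the data, or the ability to sample within a feature \cite{Cohen,Daliri}. The quantum cost of a single weighted sum of kernel values is known \cite{GilFuster}, and the quartic gap between quantum and dequantized linear algebra was recently shown to be tight \cite{Chakrabarti}. The closest general result is due to Huang et al.\ \cite{Huang}, improving on Ref.~\cite{BenDavid}. They showed that $T$ quantum queries can be replaced by $O(T^2)$ classical queries for permutation-invariant functions, and by $O(T^4)$ for graph properties. In their model a matrix entry costs one query. Here $T$ tests can resolve an entry to precision $1/T$, which costs $T^2$ classical accesses. The same count therefore gives only $T^6$.

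In this paper, we show that a classical algorithm can share its samples among the pairs, whatever the supports of the vectors are. For any distribution on pairs of $M$ unit vectors, $\tO(M/\varepsilon^2)$ accesses give mean-square error $\varepsilon^2$ under that distribution. From this we obtain the complexity of the whole Gram matrix in high dimension, up to logarithmic factors (Theorem~\ref{thm:gram}). We also dequantize every algorithm that uses the data only through black-box Hadamard tests (Theorem~\ref{thm:sim}). For tasks that ignore the order of the training points, the largest query speedup of such algorithms has exponent exactly $4$ (Theorem~\ref{thm:quartic}). No assumption is made on rank, conditioning, sparsity or the kernel function. Table~\ref{tab} summarizes the results.

\begin{table}[b]
\caption{\label{tab}Classical accesses, with logarithmic factors omitted. The last two rows concern algorithms with $T$ black-box Hadamard tests. The lower bounds hold for suitable sizes of the data, and $\delta>0$ is arbitrary.}
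\begin{ruledtabular}
\begin{tabular}{lccc}
task & pair by pair & this paper & lower bound\\ \hline
Gram matrix & $\frac{M^2}{\varepsilon^2}$ & $\frac{M^2}{\varepsilon}+\frac{M}{\varepsilon^2}$ & $\frac{M^2}{\varepsilon}+\frac{M}{\varepsilon^2}$\\[2pt]
any task & $M^2T^2$ & $MT^2$ & --\\
order independent & $T^6$ & $T^4$ & $T^{4-\delta}$
\end{tabular}
\end{ruledtabular}
\end{table}

Our estimator combines two ideas from minimum spanning tree algorithms: the sampling lemma of Karger, Klein and Tarjan \cite{KKT}, and the randomly truncated search of Chazelle, Rubinfeld and Trevisan \cite{CRT}. The simulation also uses greedy spanners \cite{Althofer}, bias reduction by randomized telescoping \cite{Rhee,Asi}, a martingale argument like that for random product formulas \cite{Campbell,Chen}, and the compressed permutation oracle \cite{Carolan,CM}.

Sec.~\ref{sec:review} reviews the ADKPCA algorithm and the two access models. Sec.~\ref{sec:gram} presents the algorithm for the Gram matrix and analyzes its complexity. Sec.~\ref{sec:app} applies its idea to quantum algorithms, and Sec.~\ref{sec:end} concludes. The lower bounds are proved in Appendices~\ref{app:gram} and~\ref{app:quartic}.

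\section{Review of the ADKPCA algorithm and access models}
\label{sec:review}

The training points $x^1,\dots,x^M$ and the new point $x^0$ are unit vectors in $\mathbb{R}^d$, and $K_{uw}=\langle x^u,x^w\rangle$. A coordinate $j\in[d]$ is called a feature. Logarithms have base two. The notation $\tO$ hides polylogarithmic factors, none of which depends on $d$. For a distribution $D$ on ordered pairs, we write $\|A\|_D^2=\sum_{u,w}D_{uw}|A_{uw}|^2$.

\subsection{ADKPCA algorithm}

Let $K^c$ be the Gram matrix of the points after the mean of the training points is subtracted:
\begin{equation}
K^c_{uw}=K_{uw}-\frac1M\sum_{i=1}^M(K_{ui}+K_{iw})+\frac1{M^2}\sum_{i,i'=1}^MK_{ii'}.
\end{equation}
The proximity measure of Ref.~\cite{Guo} is
\begin{equation}
f(x^0)=K^c_{00}-\frac1{M-1}\sum_{i=1}^M(K^c_{0i})^2.
\end{equation}
The reconstruction error of Ref.~\cite{Hoffmann} uses the leading eigenvectors of the training block of $K^c$. A polynomial or Gaussian kernel replaces each $K_{uw}$ by a Lipschitz function of $K_{uw}$. All these scores are functions of $K$ that do not change when the training points are reordered.

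In general, a \emph{task} specifies a set of admissible inputs and a set of acceptable outputs for each. It is \emph{order independent} if reordering $x^1,\dots,x^M$ preserves admissibility and the acceptable outputs.

\subsection{Classical access}

One \emph{access} either reads a chosen entry $x^u_j$, or samples a feature $j$ with probability $(x^u_j)^2$ for a chosen $u$. No other data structure is available. Arithmetic is exact.

We call a vector $y$ \emph{$\kappa$-accessible} if $\|y\|^2\le\kappa$, an entry of $y$ costs $O(1)$ accesses, and for every $t>0$ a Poisson process on $[d]$ with intensity $ty_j^2$ can be generated with $O(\kappa t)$ expected accesses. The data points are $1$-accessible. Since $(a-b)^2\le2a^2+2b^2$, thinning shows that $(x^u\pm x^w)/(2\sigma)$ is $\sigma^{-2}$-accessible for every $\sigma>0$.

\subsection{Quantum access}

The Hadamard test prepares the state
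\begin{equation}
\tfrac12|0\rangle(|x^u\rangle+|x^w\rangle)+\tfrac12|1\rangle(|x^u\rangle-|x^w\rangle).
\end{equation}
Its two branches have norms
\begin{equation}
\alpha_{uw}=\tfrac12\|x^u+x^w\|,\qquad\beta_{uw}=\tfrac12\|x^u-x^w\|,
\label{eq:ab}
\end{equation}
and $K_{uw}=\alpha_{uw}^2-\beta_{uw}^2$. A \emph{test oracle} is any unitary that, controlled on $|u,w\rangle$, maps
\begin{equation}
|0\rangle|0\rangle\mapsto\alpha_{uw}|0\rangle|g_{uw}\rangle+\beta_{uw}|1\rangle|g'_{uw}\rangle
\end{equation}
for some unit vectors $g_{uw}$ and $g'_{uw}$. A \emph{Hadamard-test algorithm} is a circuit of data-independent gates and $T$ calls to a test oracle or its inverse, possibly controlled. It solves a task with probability $p$ if it gives an acceptable output with probability at least $p$ for every admissible input and every test oracle. In particular, it must work for
\begin{equation}
R=\sum_{u,w}|u,w\rangle\langle u,w|\otimes
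\begin{pmatrix}\alpha_{uw}&-\beta_{uw}\\ \beta_{uw}&\alpha_{uw}\end{pmatrix}.
\label{eq:R}
\end{equation}

This model allows amplitude estimation of inner products and distances in superposition, at any mixture of precisions. The estimates can be passed to further amplitude estimation, search, quantum walks or linear-system solvers. The model excludes algorithms that process the states $|x^u\rangle$ in other ways or query single entries. The circuits of Ref.~\cite{Guo} center the data by entry queries before their tests, so the model captures their technique rather than those particular circuits.

\section{A new classical algorithm for the Gram matrix}
\label{sec:gram}

We present the algorithm in Sec.~\ref{sec:gramalg} and analyze its complexity in Sec.~\ref{sec:gramcost}.

\subsection{Algorithm}
\label{sec:gramalg}

One sampled feature is useful to every pair of vectors that are large in that feature. We do not know which vectors these are, and reading all of them is too expensive. We look for them by searching a sparse random graph.

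The algorithm has three steps. Steps 1 and 2 take $\kappa$-accessible vectors $y^1,\dots,y^n$, $n\ge2$, and a distribution $D$ on ordered pairs. They produce estimates that are accurate on average under $D$. Step 3 repeats them until every pair is accurate.

Put $m_u(j)=(y^u_j)^2$ and
\begin{equation}
c_{uw}(j)=y^u_jy^w_j\times
\begin{cases}1,&m_w(j)<m_u(j),\\ 1/2,&m_w(j)=m_u(j),\\ 0,&m_w(j)>m_u(j).\end{cases}
\end{equation}
It suffices to estimate $B_{uw}=\sum_jc_{uw}(j)$, because $\langle y^u,y^w\rangle=B_{uw}+B_{wu}$.

\medskip
\textbf{\textit{Step 1.}} \textit{Balance the distribution.}

(1.1) Replace $y^u$ by $k_u=1+\lfloor n\sum_w(D_{uw}+D_{wu})\rfloor$ copies. There are at most $3n$ copies. Add zero vectors to make their number a power of two $N<6n$.

(1.2) For a copy $u'$ of $u$ and a copy $w'$ of $w$, put
\begin{equation}
W_{u'w'}=\frac1N+\frac{nD_{uw}}{k_uk_w}.
\label{eq:W}
\end{equation}
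Pairs involving an added zero vector get weight $1/N$. Every row sum and column sum of $W$ is at most $2$.

\medskip
\textbf{\textit{Step 2.}} \textit{Search for clusters.} In this step, $u$ and $w$ range over the $N$ copies.

(2.1) For a feature $j$ and a threshold $\tau\in\{2^a:a\in\mathbb{Z}\}$, define a random \emph{environment} on a left and a right copy of $[N]$. A left vertex $u$ is \emph{active} if $\tau/2<m_u(j)\le\tau$. Each right vertex $w$ is independently active with probability
\begin{equation}
\rho_w=\begin{cases}m_w(j)/\tau,&\tau/N<m_w(j)\le\tau,\\0,&\text{otherwise}.\end{cases}
\end{equation}
Each left--right pair has an independent label $U_{uw}$, uniform in $[0,1]$. For $s\in\{1,2,4,\dots,N\}$, the bipartite graph $H_s$ consists of the pairs with $U_{uw}\le sW_{uw}$. These graphs increase with $s$, and $H_N$ is complete.

An \emph{$s$-cluster} is a connected component of $H_s$ restricted to the active vertices. For an active left vertex $u$ and any right vertex $w$, let $s^*_{uw}$ be the least $s$ for which $w$ has an $H_s$-neighbor in the $s$-cluster of $u$.

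(2.2) Generate \emph{seeds} $(s,j,\tau,v)$, where $v$ is a left or right vertex, as a Poisson process with intensity
\begin{equation}
\frac{\tau}{s}\Pr[v\text{ is active for }(j,\tau)].
\label{eq:seed}
\end{equation}
For a left vertex this is at most $2m_v(j)/s$, and it is nonzero for at most one $\tau$. For a right vertex it equals $m_v(j)/s$ for each of the $\log N$ thresholds in $[m_v(j),Nm_v(j))$, and it vanishes otherwise. Hence the seeds can be obtained by thinning the Poisson processes of the vectors.

(2.3) For each seed, take a fresh environment conditioned on $v$ being active, and an independent integer $L$ with $\Pr[L\ge k]=1/k$ for $k\ge1$. Explore the $s$-cluster $P$ of $v$ by breadth-first search. To scan a vertex, reveal its labels, read entry $j$ of each $H_s$-neighbor not yet read, and determine whether that neighbor is active. Abandon the seed if more than $L$ scans are needed. Given the environment, the search is completed with probability $1/|P|$.

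(2.4) Start from $\widehat B=0$. After each completed search, for every left vertex $u\in P$ and every right vertex $w$ with $s^*_{uw}=s$, add the increment $s\,c_{uw}(j)/\tau$ to $\widehat B_{uw}$. This needs no further access. The search has revealed all labels at $P$ and read all neighbors of $P$, and the clusters of $u$ for smaller $s$ lie inside $P$.

\medskip
\textbf{\textit{Step 3.}} \textit{Estimate every entry.} Here $y^u=x^u$ and $n=M$. Let $V_0=C_0\log^2M$ for a large absolute constant $C_0$, and let $\Lambda=16V_0/\varepsilon$. Initially all ordered pairs are unresolved. Perform the following round at most $\lfloor2\log M\rfloor+1$ times.

(3.1) Run Step 1 with $D$ uniform on the unresolved pairs.

(3.2) Sample $O(\varepsilon^{-1}\log M)$ features from each vector, and read each of these features in all $M$ vectors. For each pair of copies $(u,w)$, average the quantity
\begin{equation}
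\frac{|c_{uw}(j)|}{m_u(j)}\min\Big\{1,\frac{J}{\Lambda}\Big\},\qquad J=\frac{s^*_{uw}|c_{uw}(j)|}{\tau},
\label{eq:pilot}
\end{equation}
over the features sampled from the vector of $u$. Here $\tau$ is the threshold at which $u$ is active, and each sample uses a fresh environment. The pair of copies \emph{passes} if the average is at most $\varepsilon/8$.

(3.3) Run Step 2 independently $t=O(V_0\varepsilon^{-2}\log M)$ times, discarding increments of absolute value above $\Lambda$, and average the results. If an unresolved pair has a passing pair of copies, take the average for those copies as its estimate and mark it resolved.

\subsection{Complexity analysis}
\label{sec:gramcost}

(i). Step 2 uses $O(\kappa N\log^3N)$ expected accesses. By step (2.2), generating the seeds costs $O(\kappa N\log N)$, and
\begin{align}
\Gamma&:=\sum_{j,\tau}\tau\,\E[\text{number of active vertices}]\nonumber\\
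&\le(2+\log N)\sum_{u=1}^N\|y^u\|^2.
\label{eq:Gamma}
\end{align}
For each $s$, the expected number of seeds is $\Gamma/s$. When a vertex is scanned, its previously revealed labels lead to scanned vertices, whose entries are known. Its other labels are independent of the past. A scan therefore reads at most $2s$ entries in conditional expectation. The expected number of scans per seed is at most $\sum_{k\le2N}1/k$. Summing over $s$ gives $O(\Gamma\log^2N)=O(\kappa N\log^3N)$.

(ii). The estimate $\widehat B_{uw}$ is unbiased. Fix $s$, a feature $j$ with $m_u(j)>0$, and the threshold $\tau$ at which $u$ is active. Let $P$ be the $s$-cluster of $u$ in an unconditioned environment. By Eq.~(\ref{eq:seed}), the number of increments to $\widehat B_{uw}$ with these parameters is Poisson with mean
\begin{equation}
\frac\tau s\,\E\Big[\sum_{v\in P}\frac{\mathbf 1[s^*_{uw}=s]}{|P|}\Big]=\frac\tau s\Pr[s^*_{uw}=s].
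\label{eq:rate}
\end{equation}
These numbers are independent for different $(s,j)$. Thus $\E\widehat B_{uw}=B_{uw}$, and the variance is
\begin{equation}
V_{uw}=\sum_j\frac{c_{uw}(j)^2}{\tau}\,\E s^*_{uw}\le\sum_jm_w(j)\,\E s^*_{uw}.
\label{eq:V}
\end{equation}
Both sums run over the features with $0<m_w(j)\le m_u(j)$, and $\tau$ and $s^*_{uw}$ depend on $j$.

(iii). If all the vectors have norm at most one, then
\begin{equation}
\sum_{u,w}W_{uw}V_{uw}=O(N\log^2N).
\label{eq:avg}
\end{equation}

We first recall the sampling lemma of Ref.~\cite{KKT} in weighted form. Suppose that each edge $e$ of a graph on $k$ vertices is present independently with probability $p_e$. Then
\begin{equation}
\E\sum_ep_e\,\mathbf 1[\text{the ends of $e$ are disconnected}]\le k.
\label{eq:KKT}
\end{equation}
To see this, reveal the edges in a fixed order. Call $e$ open if the earlier present edges do not connect its ends. The edges that are both open and present form a forest, and their expected number is $\sum_ep_e\Pr[e\text{ is open}]$. Every edge whose ends are disconnected in the final graph was open. This proves Eq.~(\ref{eq:KKT}).

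Now consider the terms of Eq.~(\ref{eq:V}). If $m_w(j)\le\tau/N$, then $m_w(j)s^*_{uw}\le\tau\le2m_u(j)$. Since $\sum_{u,w}W_{uw}\le2N$, these terms contribute at most $4N$ to Eq.~(\ref{eq:avg}). For the other terms we have $m_w(j)=\tau\rho_w$, and we use
\begin{equation}
\E s^*_{uw}=1+\sum_{s<N}s\Pr[s^*_{uw}>s].
\end{equation}
The constant $1$ contributes at most $2N$.

For the remaining part, fix $j$, $\tau$ and $s$. The event $s^*_{uw}>s$ is independent of whether $w$ is active. Indeed, it says that $w$ has no $H_s$-neighbor in the cluster that $u$ has after $w$ is deleted. When $w$ is active, the event says exactly that $u$ and $w$ lie in different $s$-clusters. It has probability zero unless $sW_{uw}<1$, and then $sW_{uw}$ is the probability of the edge $(u,w)$. Conditioning on the active set and applying Eq.~(\ref{eq:KKT}), we get
\begin{align}
&\sum_{u\text{ active}}\sum_wsW_{uw}\,\rho_w\Pr[s^*_{uw}>s]\nonumber\\
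&\qquad\le\E[\text{number of active vertices}].
\end{align}
Multiply by $\tau$ and sum over $j$, $\tau$ and $s<N$. The result is at most $\Gamma\log N$, so Eq.~(\ref{eq:Gamma}) gives Eq.~(\ref{eq:avg}).

Return to the original $n$ vectors. Let $\overline V_{uw}$ be the mean of $V$ over the $k_uk_w$ pairs of copies of $(u,w)$. By Eqs.~(\ref{eq:W}) and~(\ref{eq:avg}),
\begin{equation}
\sum_{u,w}D_{uw}\overline V_{uw}=O(\log^2n).
\label{eq:avgD}
\end{equation}
The mean of $\widehat B$ over those pairs has variance at most $\overline V_{uw}$. Applying this to the symmetrization of $D$, and adding the estimates of $B_{uw}$ and $B_{wu}$, proves the following.

\begin{proposition}\label{prop}
Given $n\ge2$ $\kappa$-accessible vectors and a distribution $D$ on pairs, one can compute an unbiased estimate $\widehat G$ of their Gram matrix $G$ with $O(\kappa n\log^3n)$ expected accesses. If the vectors have norm at most one, then $\E\|\widehat G-G\|_D^2=O(\log^2n)$.
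\end{proposition}

(iv). Step 3 resolves every pair with error at most $\varepsilon/2$. By Eq.~(\ref{eq:avgD}) and Markov's inequality, in each round at least half of the unresolved pairs have a pair of copies with $V_{uw}\le V_0$.

The quantity in Eq.~(\ref{eq:pilot}) lies in $[0,1]$ and has mean
\begin{equation}
\Psi_{uw}=\sum_j|c_{uw}(j)|\,\E\min\{1,J/\Lambda\}\le V_{uw}/\Lambda.
\end{equation}
By the multiplicative Chernoff bound, with high probability all pairs of copies with $\Psi_{uw}\le\varepsilon/16$ pass, and none with $\Psi_{uw}>\varepsilon/4$ passes. The first group includes those with $V_{uw}\le V_0$. Each round thus resolves at least half of the remaining pairs.

Consider a pair of copies with $\Psi_{uw}\le\varepsilon/4$. By Eq.~(\ref{eq:rate}), discarding the large increments causes a bias of at most
\begin{equation}
\sum_j|c_{uw}(j)|\Pr[J>\Lambda]\le\Psi_{uw}\le\varepsilon/4.
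\end{equation}
The retained increments of one run have variance
\begin{equation}
\sum_j|c_{uw}(j)|\,\E\big[J\,\mathbf 1[J\le\Lambda]\big]\le\Lambda\Psi_{uw}\le4V_0.
\end{equation}
They are bounded by $\Lambda=16V_0/\varepsilon$. By Bernstein's inequality for Poisson sums, the average of $t$ runs is within $\varepsilon/4$ of its mean except with probability $2\exp[-\Omega(t\varepsilon^2/V_0)]$.

With suitable constants, a union bound over all rounds and pairs of copies gives failure probability at most $1/10$. In each round, step (3.2) costs $O(M^2\varepsilon^{-1}\log M)$, and step (3.3) has expected cost $O(M\varepsilon^{-2}\log^6M)$. Stopping at ten times the total expected cost adds at most $1/10$ to the failure probability. This proves part (a) of the following theorem. Parts (b) and (c) are proved in Appendix~\ref{app:gram}.

\begin{theorem}\label{thm:gram}
Let $M\ge4$ and $0<\varepsilon\le1/10$. Consider the task of estimating all inner products of $M$ unit vectors within $\varepsilon$, with overall success probability at least $2/3$.

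(a) In every dimension, it can be solved classically with
\[
O\Big(\frac{M^2}{\varepsilon}\log^2M+\frac{M}{\varepsilon^2}\log^7M\Big)
\]
accesses.

(b) If $d$ is sufficiently large in terms of $M$ and $\varepsilon$, every classical algorithm needs $\Omega(M^2/\varepsilon+M/\varepsilon^2)$ accesses.

(c) There is an absolute constant $c_1>0$ such that, if $d\ge M$ and $\varepsilon\le c_1/\sqrt M$, every Hadamard-test algorithm needs $\Omega(M^2/\varepsilon)$ calls.
\end{theorem}

In particular, for $1/M\le\varepsilon\le c_1/\sqrt M$ and $d\ge M$, no Hadamard-test algorithm has more than a polylogarithmic query advantage for the Gram matrix. The algorithm in (a) uses $\mathrm{poly}(M,1/\varepsilon)$ arithmetic operations.

\section{Application in quantum kernel algorithms}
\label{sec:app}

In this section, we use Proposition~\ref{prop} to simulate an arbitrary Hadamard-test algorithm $\mathcal A$ on the oracle $R$ of Eq.~(\ref{eq:R}).

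\subsection{Algorithm}

Learning the whole Gram matrix to precision $1/T$ is too expensive. By Theorem~\ref{thm:gram}(b), it costs $\Omega(T^5)$ for $T^2$ points. Instead, we make a new estimate for each call, adapted to the pairs that $\mathcal A$ queries at that call. We must also estimate distances rather than inner products, because $R$ is not Lipschitz in $K_{uw}$ near $\pm1$.

The simulation has four steps. Step 1 estimates distances, Step 2 reduces the bias, and Step 3 follows the circuit. For order-independent tasks, Step 4 first reduces the number of points. We fix an error parameter $0<\eta<1$.

\medskip
\textbf{\textit{Step 1.}} \textit{Estimate} $\Delta_{uw}=\|x^u-x^w\|$. The input consists of $n\ge2$ unit vectors, a distribution $D$, and $0<\varepsilon\le1$.

(1.1) Let $\sigma$ run over $2,1,1/2,\dots$, ending with the first value that is at most $\varepsilon$. Let $\nu$ be the number of these scales, and put $\gamma=\varepsilon/(4\nu)$. Define
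\begin{equation}
g_\sigma(q)=\min\Big\{\sigma,\sqrt{\max\{q,\sigma^2/4\}}\Big\}-\sigma/2.
\end{equation}
Estimate $g_\sigma(\Delta_{uw}^2)$ for each $\sigma$ as follows, and output the sum over $\sigma$.

(1.2) Draw $k=\lceil n\sigma^2/\gamma^2\rceil$ pairs from $D$. For each, generate a Poisson variable of mean $\lambda\Delta_{uw}^2/\sigma^2$, where $\lambda=O(\log(n/\gamma))$. Accept the pair if the value is at most $2\lambda$.

(1.3) Build a graph on the $n$ vectors, starting with no edges. Call two vectors \emph{linked} if a path of at most $\ell=2\lceil\log n\rceil$ edges joins them. Add each accepted pair in turn as an edge, unless it is already linked.

(1.4) For a pair that is not linked in the final graph, use the estimate $\sigma/2$.

(1.5) For each edge $e=(a,a')$, put $y^e=(x^a-x^{a'})/(2\sigma)$. For each linked pair, fix a path of length at most $\ell$. Then
\begin{equation}
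\Delta_{uw}^2=4\sigma^2\sum_{e,e'\text{ on the path}}\pm\langle y^e,y^{e'}\rangle,
\label{eq:path}
\end{equation}
with signs given by the orientations. Let $D'_{ee'}$ be $\ell^{-2}$ times the $D$-weight of the pairs whose path contains $e$ and $e'$. These weights sum to at most one. Increase them to a distribution, and average $t'=\tO(\sigma^2/\gamma^2)$ runs of Proposition~\ref{prop} on the vectors $y^e$, padded with zero vectors if necessary. Insert the result into Eq.~(\ref{eq:path}) and apply $g_\sigma$.

\medskip
\textbf{\textit{Step 2.}} \textit{Estimate} $\zeta_{uw}=(\alpha_{uw},\beta_{uw})$ \textit{with small bias.} The input is a distribution $D$ and a number $0<b\le1/2$.

(2.1) Run Step 1 on the $2M+2$ vectors $\pm x^u$ with $\varepsilon^2=2^{-a}$, splitting $D_{uw}$ equally between $(x^u,x^w)$ and $(x^u,-x^w)$. By Eq.~(\ref{eq:ab}), this defines an estimate $\zeta^{(a)}$ for each integer $a\ge1$. Put $\zeta^{(0)}=0$.

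(2.2) Let $a_0=\lceil\log b^{-2}\rceil$. For $1\le a\le a_0$, with probability $2^{-a}$ compute $Z=2^a(\zeta^{(a)}-\zeta^{(a-1)})$. With the remaining probability set $Z=0$. Output the average $\widehat\zeta$ of $\lceil12a_0/b\rceil$ independent copies of $Z$.

\medskip
\textbf{\textit{Step 3.}} \textit{Follow the circuit.}

(3.1) Store the state vector of $\mathcal A$, and apply the data-independent gates exactly.

(3.2) At a call, let $\phi$ be the stored vector, and let $\Pi_{uw}$ project the index register onto $|u,w\rangle$. Run Step 2 with fresh randomness and
\begin{equation}
D_{uw}=\frac{\|\Pi_{uw}\phi\|^2}{\|\phi\|^2},\qquad b=\frac{\eta^2}{12T}.
\end{equation}
Apply the call with $\widehat\zeta$ in place of $\zeta$ in Eq.~(\ref{eq:R}), using the transpose for an inverse call. This matrix need not be unitary.

(3.3) Normalize the final vector and sample the output from it. If the vector ever becomes zero, return an arbitrary output.

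\medskip
\textbf{\textit{Step 4.}} \textit{Reduce the number of points.} This is a variant of the sampling reduction for symmetric problems in Ref.~\cite{Huang}. We give a proof because we need the reduced circuit to make only $T$ calls. Let $n_0=C_1T^2/\eta^2$ for a large absolute constant $C_1$. If $M\le n_0$, skip this step.

(4.1) Run $\mathcal A$ on the training points reordered by a uniformly random permutation $\pi$. For a call at $(u,w)$, load $\pi(u)$ and $\pi(w)$ into two response registers, call $R$ on those registers, and unload them. This uses four queries to $\pi$. A query at position $i\ge1$ exchanges the values $0$ and $\pi(i)$ of a response register. At $i=0$ it does nothing, so $x^0$ stays in place.

(4.2) Replace $\pi$ by the compressed permutation oracle \cite{Carolan,CM}. An extra register holds a partial injection $I$ on $[M]$, initially empty. We write $I(i)=0$ when $I$ is undefined at $i$. A query at $i\ge1$ applies an operator $C$, exchanges $0$ and $I(i)$ in the response, and applies $C$ again.

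To define $C$, fix basis values of everything except the cell $I(i)$, and call the resulting subspace a \emph{block}. On each block,
\begin{equation}
C=1-2|r\rangle\langle r|,\qquad|r\rangle=(|0\rangle-|+\rangle)/\sqrt2,
\end{equation}
where $|+\rangle$ is uniform over the values in $[M]$ not used by the other cells.

(4.3) Choose $S\subseteq[M]$ by including each element independently with probability $p_0=n_0/M$. For a block, let $F\subseteq[M]$ be the set of nonzero values in the other cells and the response registers. Let $\Xi$ be the diagonal matrix on the block with
\begin{equation}
\Xi_{vv}=\begin{cases}1,&v\in F\cup\{0\},\\ \mathbf 1[v\in S]/\sqrt{p_0},&\text{otherwise}.\end{cases}
\end{equation}
Replace $C$ by the reflection $C_S$ that uses $\Xi r/\|\Xi r\|$ in place of $r$.

(4.4) In the resulting circuit, the cells and responses only ever hold values in $S\cup\{0\}$. It therefore makes $T$ calls on $|S|+1$ points. Apply Step 3 to it.

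\subsection{Complexity analysis}

(i). Step 1 achieves $\E\|\widehat\Delta-\Delta\|_D^2\le\varepsilon^2$ with $\tO(n/\varepsilon^2)$ expected accesses.

The function $g_\sigma$ is $1/\sigma$-Lipschitz and takes values in $[0,\sigma/2]$. For $0\le\Delta\le2$, the sum $\sum_\sigma g_\sigma(\Delta^2)$ is within $\varepsilon/2$ of $\Delta$. By the triangle inequality, it suffices to obtain mean-square error at most $4\gamma^2$ at each scale.

Choose $\lambda$ so that step (1.2) accepts a pair with $\Delta_{uw}\le\sigma$ with probability at least $1/2$, and one with $\Delta_{uw}>2\sigma$ with probability at most $\gamma^2/k$. Then all $y^e$ have norm at most one except with probability $\gamma^2$. The exceptional event contributes at most $\gamma^2$ to the mean-square error.

The graph has girth greater than $\ell$, so it has at most $2n$ edges. Otherwise it would contain a subgraph of minimum degree at least three. A ball of radius $\ell/2$ in that subgraph would have more than $n$ vertices.

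Let $\omega_i$ be the $D$-weight of the pairs with $\Delta_{uw}\le\sigma$ that are not linked after $i$ draws. The next draw adds an edge with conditional probability at least $\omega_i/2$. Since $\omega_i$ is nonincreasing, $k\,\E\omega_k/2\le2n$. Step (1.4) is exact when $\Delta_{uw}>\sigma$. It therefore contributes at most $(\sigma^2/4)\E\omega_k\le\gamma^2$.

For linked pairs, assume that all $\|y^e\|\le1$. Apply the Cauchy--Schwarz inequality to the at most $\ell^2$ terms of Eq.~(\ref{eq:path}), followed by Proposition~\ref{prop} and the Lipschitz bound. The contribution is $O(\sigma^2\ell^4\log^2n/t')$, which is at most $\gamma^2$ for a suitable $t'$.

The vectors $y^e$ are always $\sigma^{-2}$-accessible. The expected cost at one scale is thus
\begin{equation}
O(k\lambda/\sigma^2)+\tO(t'n/\sigma^2)=\tO(n/\gamma^2),
\end{equation}
and there are $O(\log(2/\varepsilon))$ scales.

(ii). Step 2 has expected cost $\tO(M/b)$ and satisfies
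\begin{equation}
\|\E\widehat\zeta-\zeta\|_D\le b,\qquad\E\|\widehat\zeta-\zeta\|_D^2\le b.
\label{eq:bias}
\end{equation}
By (i), $\E\|\zeta^{(a)}-\zeta\|_D^2\le2^{-a}$. This also holds for $a=0$, because $\alpha_{uw}^2+\beta_{uw}^2=1$. The mean of $Z$ telescopes to $\E\zeta^{(a_0)}$, so its bias is at most $2^{-a_0/2}\le b$. Moreover,
\begin{equation}
\E\|Z\|_D^2\le\sum_{a=1}^{a_0}2^a\cdot2\,(2^{-a}+2^{1-a})=6a_0.
\end{equation}
The average has mean-square error at most $b^2+b/2\le b$. Level $a$ costs $\tO(M2^a)$ and is chosen with probability $2^{-a}$, so one copy of $Z$ has expected cost $\tO(M)$.

(iii). Step 3 has expected cost $\tO(MT^2/\eta^2)$ and error at most $\eta$ in total variation distance. The cost follows from (ii).

Let $\xi_t$ be the stored vector minus the true state after $t$ calls. Then $\xi_t=U_t\xi_{t-1}+e_t$, where $U_t$ is a fixed unitary and $e_t$ is the error made by the $t$-th call on the stored vector $\phi$. A real matrix of the form in Eq.~(\ref{eq:R}), with entries $\alpha$ and $\beta$, multiplies every norm by $\sqrt{\alpha^2+\beta^2}$. Conditioned on the past, Eq.~(\ref{eq:bias}) therefore gives
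\begin{equation}
\|\E e_t\|\le b\|\phi\|,\qquad\E\|e_t\|^2\le b\|\phi\|^2.
\end{equation}
Since $\|\phi\|\le1+\|\xi_{t-1}\|$, expanding the square yields
\begin{align}
\E\|\xi_t\|^2&\le\E\|\xi_{t-1}\|^2+3b\,\E(1+\|\xi_{t-1}\|)^2\nonumber\\
&\le\E\|\xi_{t-1}\|^2+6b\,(1+\E\|\xi_{t-1}\|^2).
\end{align}
Hence $\E\|\xi_T\|^2\le e^{6bT}-1\le\eta^2$. The trace distance between the true state and the normalized stored vector is at most $\|\xi_T\|$, whose mean is at most $\eta$.

Stopping at $1/\eta$ times the expected cost adds at most $\eta$ to the error. After rescaling $\eta$, we have proved the following.

\begin{theorem}\label{thm:sim}
Fix $\eta>0$. Suppose that a Hadamard-test algorithm solves a task on $M+1$ unit vectors with probability $p$, using $T$ calls. Then a classical algorithm with unrestricted computation solves the task with probability at least $p-\eta$, using $\tO(MT^2)$ accesses.
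\end{theorem}

(iv). Steps (4.1)--(4.3) lower the success probability of an order-independent task by at most $\eta$.

Step (4.1) preserves the success guarantee. For step (4.2), we use the soundness theorem of Carolan and Majenz \cite{CM}. It states that for any algorithm with $q\le\sqrt M$ queries, replacing a uniformly random permutation of $[M]$ by the compressed oracle changes the algorithm's final state by $O(q/\sqrt M)$ in trace distance. The idle query at $i=0$ is covered by this theorem. It can be realized as a query at position $1$ on a spare response in uniform superposition, which every exchange fixes. With $q=4T$ and $M>n_0$, the error is $O(T/\sqrt{n_0})$.

For step (4.3), let $A$ be the set of nonzero values in all the cells and responses of a basis state. Define the diagonal operator $Q_S$ to multiply that basis state by $p_0^{-|A|/2}\,\mathbf 1[A\subseteq S]$. Then $\E Q_S^2=1$, and $Q_S$ fixes the initial state. Every operation other than $C$ preserves $A$, and so commutes with $Q_S$.

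On a block, $Q_S=\chi\,\Xi$. The scalar $\chi$ depends only on $S\cap F$, is independent of $\Xi$, and satisfies $\E\chi^2=1$. The operator $C_S\Xi-\Xi C$ vanishes on $r$. For a fixed vector $h\perp r$, the bound $\|\Xi r\|^2\ge1/2$ gives
\begin{align}
\E\|(C_S\Xi-\Xi C)h\|^2&\le8\,\E|\langle r,(\Xi^2-1)h\rangle|^2\nonumber\\
&\le\frac8{p_0}\sum_{v\ge1}|r_v|^2|h_v|^2\le\frac{8\|h\|^2}{n_0}.
\end{align}
In the last inequality we used $|r_v|^2\le1/M$, which holds because at most $4T\le M/2$ cells are occupied. Summing over blocks,
\begin{equation}
\E\|(C_SQ_S-Q_SC)\psi\|^2\le8/n_0
\end{equation}
for every state $\psi$ that occurs in the circuit of step (4.2).

There are $8T$ reflections. Let $\psi$ and $\psi_S$ be the final states of the circuits in steps (4.2) and (4.3). By the triangle inequality,
\begin{equation}
\big(\E\|\psi_S-Q_S\psi\|^2\big)^{1/2}\le8T\sqrt{8/n_0}.
\end{equation}
Both $S\mapsto\psi_S$ and $S\mapsto Q_S\psi$ are unit vectors for this mean-square norm. Since $\E Q_S^2=1$, measuring the second gives the same output distribution as measuring $\psi$. Step (4.3) thus changes the output distribution by $O(T/\sqrt{n_0})$. For large $C_1$, the two errors sum to at most $\eta$.

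Finally, $|S|\le n_0/\eta$ except with probability $\eta$. Applying (iii) and rescaling $\eta$ proves part (a) below. Part (b) is proved in Appendix~\ref{app:quartic}.

\begin{theorem}\label{thm:quartic}
(a) If the task in Theorem~\ref{thm:sim} is order independent, then $O(T^4\,\mathrm{polylog}\,T)$ classical accesses suffice, for all $M$ and $d$.

(b) For every $\delta>0$ and arbitrarily large $T$, there is an order-independent decision task that a Hadamard-test algorithm solves with probability $2/3$ using $T$ calls, while every classical algorithm with success probability $2/3$ needs $\Omega(T^{4-\delta})$ accesses.
\end{theorem}

\section{Conclusion}
\label{sec:end}

We have determined the sample-and-query complexity of the Gram matrix in high dimension, up to logarithmic factors. For $\varepsilon\ge1/M$, the classical cost per entry scales as $1/\varepsilon$, as it does for amplitude estimation. We have also shown that black-box Hadamard tests give at most a quartic query speedup, up to logarithmic factors, for every order-independent task. This includes the ADKPCA scores with any kernel that is a function of the inner product. The exponent is approached by an artificial task, and we do not claim that a standard anomaly score attains it.

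Our results do not bound speedups in running time. They also leave open whether the quartic bound holds for order-independent functions of the Gram matrix when the quantum algorithm may process the states $|x^u\rangle$ freely.

\appendix

\section{Lower bounds for the Gram matrix}
\label{app:gram}

We prove parts (b) and (c) of Theorem~\ref{thm:gram}.

1. \textit{Classical algorithms need $\Omega(M^2/\varepsilon)$ accesses.} Fix a rational $\theta\in(2\varepsilon,3\varepsilon]$. Let each $x^u$ equal $1/\sqrt k$ on $k$ features and zero elsewhere. In case 0 the supports are disjoint. In case 1 a uniformly random pair of vectors shares $\theta k$ features, and there is no other overlap. In both cases the features are named by a uniformly random injection into $[d]$. A correct algorithm distinguishes the cases, so its transcripts have total variation distance at least $1/3$.

Fix the number $q$ of accesses, and let $k$ and $d/k$ tend to infinity. Up to $o(1)$ in total variation distance, the experiment has the following description. Each sample returns a new random name, and a query to a name that has not been sampled returns zero. In case 1, each sample from a member of the special pair is independently marked as shared with probability $\theta$.

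The two cases agree until a marked name, sampled from one member of the pair, is queried in the other member. Choose the pair and the marks alongside a run of case 0. They are independent of its transcript, so each query is of this kind with probability at most $\theta/\binom M2$. Hence $1/3\le q\theta/\binom M2+o(1)$.

2. \textit{Classical algorithms need $\Omega(M/\varepsilon^2)$ accesses.} Let all entries of $x^1$ be $1/\sqrt d$. For $u\ge2$, choose an independent uniform sign $z_u$. Choose the entries of $x^u$ independently from $\pm1/\sqrt d$ with mean $2\varepsilon z_u/\sqrt d$. For large $d$, with probability at least $0.99$ we have $z_uK_{1u}>\varepsilon$ for all $u\ge2$. A correct algorithm therefore recovers $z$ with probability at least $0.6$.

By Fano's inequality, its transcript has at least $0.6(M-1)-1$ bits of mutual information with $z$. Samples are uniform and give no information. A newly read entry has entropy $1-O(\varepsilon^2)$ given $z$ and the past, so it gives $O(\varepsilon^2)$ bits. The bound follows from the chain rule.

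3. \textit{Hadamard-test algorithms need $\Omega(M^2/\varepsilon)$ calls.} We use the adversary method \cite{Ambainis}. Let $k=\lfloor M/2\rfloor$, let $Z$ be a uniformly random $k\times k$ sign matrix, and put
\begin{equation}
K=\begin{pmatrix}1&2\varepsilon Z\\2\varepsilon Z^T&1\end{pmatrix}.
\end{equation}
If $M$ is odd, add one vector orthogonal to the others. With probability at least $0.99$, we have $\|Z\|=O(\sqrt k)$ \cite{Vershynin}. For small $c_1$, the matrix $K$ is then positive semidefinite, and so is a Gram matrix of unit vectors in $\mathbb{R}^M$.

The oracle $R$ is defined for every $Z$ by $\alpha^2=(1+K)/2$ and $\beta^2=(1-K)/2$ entrywise. Let $\psi_Z$ be the state of the algorithm, and let $Z^e$ be $Z$ with entry $e$ flipped. Consider
\begin{equation}
\Phi=\sum_e\E_Z\big(1-\mathrm{Re}\langle\psi_Z,\psi_{Z^e}\rangle\big).
\end{equation}
Initially $\Phi=0$. For each $e$, both $Z$ and $Z^e$ give Gram matrices with probability at least $0.98$. The algorithm distinguishes them, so their final overlap is at most $2\sqrt2/3$. Thus finally $\Phi=\Omega(k^2)$.

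The two oracles differ by $O(\varepsilon)$, and only on the two ordered index pairs that correspond to $e$. Let $\Pi_e$ project onto these pairs. One call changes $\Phi$ by at most
\begin{equation}
O(\varepsilon)\sum_e\E_Z\|\Pi_e\psi_Z\|\,\|\Pi_e\psi_{Z^e}\|=O(\varepsilon),
\end{equation}
by the Cauchy--Schwarz inequality and the orthogonality of the $\Pi_e$. This proves the bound.

\section{A nearly quartic speedup}
\label{app:quartic}

We prove Theorem~\ref{thm:quartic}(b). We use the following result of Refs.~\cite{Bansal,Sherstov}. For every $\delta'>0$ and infinitely many $L$, there is a partial Boolean function $g$ on $L$ bits with bounded-error quantum query complexity $O_{\delta'}(1)$ and randomized query complexity $\Omega(L^{1-\delta'})$. Making such a function symmetric by attaching readable labels is a known device \cite{BenDavid}, and a nearly quartic separation for graph properties appears in Ref.~\cite{Huang}. Here the labels and the bits must be stored in inner products.

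Let $n$ be the least power of two with $n^2\ge L$. Place the input of $g$ in an $n\times n$ sign matrix $z$. Put $h=\log(2n)$, and let $\lambda(v)\in\{\pm1\}^h$ be the binary code of $v\in[2n]$. Denote the standard basis vectors by $e_1,\dots,e_n,f_0,\dots,f_h$. For $u,w\in[n]$, set
\begin{equation}
b^u=e_u,\qquad b^{n+w}=\frac1{\sqrt n}\sum_{u=1}^nz_{uw}e_u.
\end{equation}
The new point is $x^0=f_0$. The training points are the following unit vectors, for $i\in[h]$ and $v\in[2n]$, in any order:
\begin{align}
a^i&=\frac{i}{2h}f_0+\sqrt{1-\frac{i^2}{4h^2}}\;f_i,\\
y^v&=\frac1{\sqrt2}\Big(b^v+\frac1{\sqrt h}\sum_{i=1}^h\lambda_i(v)f_i\Big).
\end{align}
The unordered set determines $z$, so computing $g(z)$ is an order-independent task.

The inner product with $x^0$ is $i/(2h)$ for $a^i$ and zero for every $y^v$. The inner product $\langle a^i,y^v\rangle$ has sign $\lambda_i(v)$ and magnitude $\Omega(h^{-1/2})$. Finally,
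\begin{equation}
\langle y^u,y^{n+w}\rangle=\frac{z_{uw}}{2\sqrt n}+\frac{\langle\lambda(u),\lambda(n+w)\rangle}{2h}.
\label{eq:bit}
\end{equation}
In each case the possible values are separated by a known gap. Amplitude estimation, majority voting and uncomputation therefore identify them coherently with error $n^{-10}$, for every test oracle.

The quantum algorithm first locates all the $a^i$ by Grover search, using $\tO(\sqrt n)$ calls. It can then read the label of any training point with $\mathrm{polylog}\,n$ calls. To query $z_{uw}$ in superposition, it locates $y^u$ and $y^{n+w}$ by exact amplitude amplification \cite{BHMT}, reads the bit from Eq.~(\ref{eq:bit}), and reverses the searches. Each of these operations uses $\tO(\sqrt n)$ calls. Hence $g(z)$ can be computed with $T=\tO(\sqrt n)$ calls.

Now give a classical algorithm the points in a known order. The magnitudes of all entries are independent of $z$, so samples reveal nothing about $z$. Each entry depends on at most one bit of $z$. The algorithm therefore needs $\Omega(n^{2-2\delta'})$ accesses. Taking $\delta'<\delta/4$ completes the proof.

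\begin{thebibliography}{99}
\bibitem{Hoffmann} H. Hoffmann, Kernel PCA for novelty detection, Pattern Recognit. \textbf{40}, 863 (2007).
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. \textbf{305}, 53 (2002).
\bibitem{Tang} E. Tang, A quantum-inspired classical algorithm for recommendation systems, in \emph{Proc. STOC} (2019).
\bibitem{Chia} N.-H. Chia, A. Gily\'en, T. Li, H.-H. Lin, E. Tang, and C. Wang, Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning, arXiv:1910.06151.
\bibitem{Liu} N. Liu and P. Rebentrost, Quantum machine learning for quantum anomaly detection, Phys. Rev. A \textbf{97}, 042315 (2018).
\bibitem{Liang} J.-M. Liang, S.-Q. Shen, M. Li, and L. Li, Quantum anomaly detection with density estimation and multivariate Gaussian distribution, Phys. Rev. A \textbf{99}, 052310 (2019).
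\bibitem{Guo} M.-C. Guo, H.-L. Liu, Y.-M. Li, W.-M. Li, S.-J. Qin, Q.-Y. Wen, and F. Gao, Quantum algorithms for anomaly detection using amplitude estimation, arXiv:2109.13820.
\bibitem{DKM} P. Drineas, R. Kannan, and M. W. Mahoney, Fast Monte Carlo algorithms for matrices I, SIAM J. Comput. \textbf{36}, 132 (2006).
\bibitem{Cohen} E. Cohen and D. D. Lewis, Approximating matrix multiplication for pattern recognition tasks, J. Algorithms \textbf{30}, 211 (1999).
\bibitem{Daliri} M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang, Sampling methods for inner product sketching, Proc. VLDB Endow. \textbf{17} (2024).
\bibitem{GilFuster} E. Gil-Fuster, S. Shin, S. Jerbi, J. Eisert, and M. J. Kramer, Optimal algorithmic complexity of inference in quantum kernel methods, arXiv:2604.15214.
\bibitem{Chakrabarti} S. Chakrabarti, D. Herman, J. L. Kim, and G. Ozgul, The quartic gap between quantum and dequantized algorithms for linear algebra is tight, arXiv:2610.42069.
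\bibitem{Huang} Y. Huang, L. Li, Z. Ye, and S. Zheng, Optimal separations between randomized and quantum query complexity under permutation symmetry, arXiv:2611.08919.
\bibitem{BenDavid} S. Ben-David, A. M. Childs, A. Gily\'en, W. Kretschmer, S. Podder, and D. Wang, Symmetries, graph properties, and quantum speedups, arXiv:2006.12760.
\bibitem{KKT} D. R. Karger, P. N. Klein, and R. E. Tarjan, A randomized linear-time algorithm to find minimum spanning trees, J. ACM \textbf{42}, 321 (1995).
\bibitem{CRT} B. Chazelle, R. Rubinfeld, and L. Trevisan, Approximating the minimum spanning tree weight in sublinear time, SIAM J. Comput. \textbf{34}, 1370 (2005).
\bibitem{Althofer} I. Alth\"ofer, G. Das, D. Dobkin, D. Joseph, and J. Soares, On sparse spanners of weighted graphs, Discrete Comput. Geom. \textbf{9}, 81 (1993).
\bibitem{Rhee} C.-H. Rhee and P. W. Glynn, Unbiased estimation with square root convergence for SDE models, Oper. Res. \textbf{63}, 1026 (2015).
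\bibitem{Asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, Stochastic bias-reduced gradient methods, in \emph{Proc. NeurIPS} (2021).
\bibitem{Campbell} E. Campbell, Random compiler for fast Hamiltonian simulation, Phys. Rev. Lett. \textbf{123}, 070503 (2019).
\bibitem{Chen} C.-F. Chen, H.-Y. Huang, R. Kueng, and J. A. Tropp, Concentration for random product formulas, PRX Quantum \textbf{2}, 040305 (2021).
\bibitem{Carolan} J. Carolan, Compressed permutation oracles, arXiv:2509.18586.
\bibitem{CM} J. Carolan and C. Majenz, Compressed permutation oracles revisited, arXiv:2609.28469.
\bibitem{Ambainis} A. Ambainis, Quantum lower bounds by quantum arguments, J. Comput. Syst. Sci. \textbf{64}, 750 (2002).
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018), Theorem 4.4.5.
\bibitem{Bansal} N. Bansal and M. Sinha, $k$-Forrelation optimally separates quantum and classical query complexity, in \emph{Proc. STOC} (2021).
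\bibitem{Sherstov} A. A. Sherstov, A. A. Storozhenko, and P. Wu, An optimal separation of randomized and quantum query complexity, in \emph{Proc. STOC} (2021).
\end{thebibliography}

\end{document}
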